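# A One-Pass Proof of the Estimation Error Bound for Cost-Sensitive Multi-Class Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-class positive–unlabeled (MPU) learning trains a classifier from labeled examples of some classes and an unlabeled mixture of all classes. Zhang, Li, Hua and Yang proposed a cost-sensitive risk estimator for this task and stated an estimation error bound for its minimizer. Bounds of this kind are normally assembled from McDiarmid's inequality, ghost-sample symmetrization and a contraction inequality. We replace all three by one elementary inequality about a single observation, applied once to each training point. The proof quotes no concentration or comparison theorem. It recovers the stated complexity constants and gives a smaller confidence term. The original statement contains an unbound index and identifies two risks that can differ. We specify both points and show by counterexamples that this is necessary.

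## I. Introduction

Positive–unlabeled learning avoids the need for negative labels by expressing the risk through distributions that can be sampled [2], [3]. Its multi-class version, MPU, has several labeled classes and one class that occurs only in the unlabeled data [4], [5]. Zhang et al. [1] introduced a cost-sensitive objective for MPU, called CSMPU. Their main guarantee [1, Thm. 2] bounds the excess risk of its empirical minimizer by Rademacher complexities of the score functions.

The proof outlined in [1] splits the risk by class, bounds each two-sided uniform deviation, applies symmetrization and contraction, and ends with a union bound. The shortest earlier route known to us is the standard one for Rademacher bounds [3], [6], [7], applied to the pooled sample. It still rests on three separate arguments, each running through the whole sample: a Doob martingale for McDiarmid's inequality [8], an exchange of points with a ghost sample, and an induction for the contraction inequality [9]–[11].

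Here one pass suffices. We start from the Rademacher average of the scores and replace its terms, one at a time, by centered losses. Each replacement costs at most a bounded variable of mean zero.

Several ingredients are borrowed. Comparing two hypotheses in the presence of an arbitrary offset is the idea of Meir and Zhang's proof of contraction [10], extended to sign vectors by Maurer [11]. Potentials that combine an observed past with a randomized future come from the random playouts of Rakhlin, Shamir and Sridharan [12]. Rakhlin and Sridharan [13] derive tail bounds from pathwise inequalities, and the exponential estimate is that of Hoeffding [14] and Azuma [15]. The step we have not seen elsewhere is Lemma 1. It splits the offset into two halves, and so passes directly from a centered loss to a signed score with an explicit remainder.

- **One-observation inequality.** A comparison of two hypotheses does the work of both symmetrization and contraction. Its remainder supplies the concentration.
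- **Estimation error bound.** We obtain [1, Thm. 2] with a complete, self-contained proof.
- **Precise statement.** We identify which score class and which risk the bound must refer to.

Section II fixes the setting, Section III presents the two lemmas, and Section IV gives the bound and its scope. Section V concludes. Appendix I contains the entire proof of the bound, and Appendix II proves the supplementary claims.

## II. Preliminaries

### A. Data Generation Process

There are $k\ge2$ classes on an input space $\mathcal X$, with priors $\pi_i$ and class-conditional distributions $p_i$. For each $i<k$, dataset $i$ consists of $n_i$ points drawn from $p_i$. Dataset $k$ consists of $n_k$ unlabeled points drawn from $p_u=\sum_{j=1}^k\pi_jp_j$. All points are independent.

Let $\mathcal F$ be a class of measurable score functions $f:\mathcal X\to\mathbb R^k$, and write $f_{\max}=\max_{j<k}f_j$. As usual, suprema over $\mathcal F$ are taken to be measurable. This holds, for example, if $\mathcal F$ is countable or depends continuously on a finite-dimensional parameter.

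### B. Cost-Sensitive Risk

Let $\ell(\cdot,+1)$ and $\ell(\cdot,-1)$ be $L_\ell$-Lipschitz. The losses of [1] are
$$
\begin{aligned}
\mathcal L_i(f(x))&=\ell(f_i(x),+1)+\ell(f_k(x),-1),\qquad i<k,\\
\mathcal L_k(f(x))&=\ell(f_k(x),+1)+\ell(f_{\max}(x),-1).
\end{aligned}
$$
The CSMPU population risk, as displayed in [1, Thm. 1], is
$$
\mathcal R(f)=\sum_{i<k}2\pi_i\,\mathbb E_{p_i}\mathcal L_i(f(x))+\mathbb E_{p_u}\mathcal L_k(f(x))-2(1-\pi_k)C, \tag{1}
$$
where $C$ is a constant. The empirical risk $\hat{\mathcal R}$ replaces each expectation by the average over the corresponding dataset. Let $\hat f$ and $f^*$ minimize $\hat{\mathcal R}$ and $\mathcal R$ over $\mathcal F$.

The losses are bounded, and we put
$$
C_{\mathcal L}=\sup_{i,f,x}|\mathcal L_i(f(x))|,\qquad
B=\sup_{i,f,f',x}|\mathcal L_i(f(x))-\mathcal L_i(f'(x))|.
$$
Always $B\le2C_{\mathcal L}$. For nonnegative losses, $C_{\mathcal L}$ is the constant of [1] and $B\le C_{\mathcal L}$.

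## III. The Proposed Approach

### A. Replacing One Observation

Think of $g$ below as a loss, $u$ as a vector of scores, and $A$ as the contribution of all other observations.

**Lemma 1.** *Let $X$ be a random input, and let $\sigma$ be uniform on $\{\pm1\}^r$ and independent of $X$. Suppose that $g:\mathcal F\times\mathcal X\to[-c,c]$ and $u:\mathcal F\times\mathcal X\to\mathbb R^r$ satisfy*
$$
g(f,x)-g(f',x)\le\tfrac12\|u(f,x)-u(f',x)\|_\infty\quad\text{for all }f,f',x. \tag{2}
$$
*For every $A:\mathcal F\to\mathbb R$ there is a function $\xi$, with $\mathbb E\xi(X)=0$ and $\sup\xi-\inf\xi\le2c$, such that for all $x$,*
$$
\sup_f\{A(f)+\mathbb Eg(f,X)-g(f,x)\}\le\mathbb E\sup_f\{A(f)+\langle\sigma,u(f,X)\rangle\}+\xi(x). \tag{3}
$$

The remainder is explicit: $\xi$ is the centered version of $x\mapsto\sup_f\{A(f)/2-g(f,x)\}$.

### B. Passing Through the Sample

Applying (3) to each observation in turn gives a tail bound.

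**Lemma 2.** *Let $X_1,\dots,X_N$ and uniform sign vectors $\sigma_1,\dots,\sigma_N$ be independent. Let each pair $(g_t,u_t)$ be as in Lemma 1, with constant $c_t$, and let all these functions vanish at one hypothesis $f^*$. Put*
$$
D_t(f)=\mathbb Eg_t(f,X_t)-g_t(f,X_t),\qquad Y_t(f)=\langle\sigma_t,u_t(f,X_t)\rangle .
$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\sup_f\sum_tD_t(f)\le\mathbb E\sup_f\sum_tY_t(f)+\sqrt{2\log(1/\delta)\sum_tc_t^2}. \tag{4}
$$

Both lemmas are proved in Appendix I.

## IV. Theoretic Analysis

### A. Estimation Error Bound

**Definition 1.** For a class $\mathcal H$ of real functions, let
$$
\Re_{n,p}(\mathcal H)=\mathbb E_X\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{t=1}^n\sigma_th(X_t),
$$
where the $X_t\sim p$ and the uniform signs $\sigma_t$ are independent.

Write $\mathcal G_j=\{f_j:f\in\mathcal F\}$ and $\mathcal G_{\max}=\{f_{\max}:f\in\mathcal F\}$. The unlabeled term of [1, Thm. 2] contains $\Re_{n_k,p_u}(\mathcal G_i)$ outside the sum over $i$, so its index is unbound. The score that enters the unlabeled loss is $f_{i^*}=f_{\max}$. The natural readings of this quantity are therefore
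$$
U=\Re_{n_k,p_u}(\mathcal G_{\max})\qquad\text{or}\qquad U=\sum_{j<k}\Re_{n_k,p_u}(\mathcal G_j). \tag{5}
$$
We prove both. It suffices to apply Lemma 2 to the weighted loss differences between $f$ and $f^*$.

**Theorem 1.** *For either choice in (5) and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\begin{aligned}
\mathcal R(\hat f)-\mathcal R(f^*)\le{}&8L_\ell\sum_{i<k}\pi_i\big(\Re_{n_i,p_i}(\mathcal G_i)+\Re_{n_i,p_i}(\mathcal G_k)\big)+4L_\ell\big(U+\Re_{n_k,p_u}(\mathcal G_k)\big)\\
&+B\sqrt{2\log(1/\delta)\Big(\sum_{i<k}\frac{4\pi_i^2}{n_i}+\frac1{n_k}\Big)} .
\end{aligned} \tag{6}
$$
*In particular, the bound of [1, Thm. 2] holds on the same event:*
$$
\begin{aligned}
\mathcal R(\hat f)-\mathcal R(f^*)\le{}&4\sum_{i<k}\pi_i\Big(2L_\ell\big(\Re_{n_i,p_i}(\mathcal G_i)+\Re_{n_i,p_i}(\mathcal G_k)\big)+C_{\mathcal L}\sqrt{\tfrac{2\log(2/\delta)}{n_i}}\Big)\\
&+4\Big(L_\ell\big(U+\Re_{n_k,p_u}(\mathcal G_k)\big)+C_{\mathcal L}\sqrt{\tfrac{\log(2/\delta)}{n_k}}\Big).
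\end{aligned} \tag{7}
$$

The proof is in Appendix I.

*Discussion.* The argument has one induction. It needs no ghost sample, no Rademacher complexity of a loss class, no separate lemma on maxima of function classes, and no union bound. The scores may be unbounded, and $\ell$ need not be symmetric. For nonnegative losses, the confidence term in (6) is at most half of that in (7). We have not optimized the complexity constants. For the first choice of $U$, the longer standard route can halve them by treating the two summands of each loss separately.

### B. Scope of the Bound

The source also uses the symbol $\mathcal R$ for the supervised risk
$$
\mathcal R_{\rm sv}(f)=\sum_{i=1}^k\pi_i\,\mathbb E_{p_i}\mathcal L_i(f(x)),
$$
treating it as equal to (1) for constant-sum losses. The exact relation is as follows.

**Proposition 1.** *If $\ell(z,+1)+\ell(z,-1)=C$ for all $z$, then*
$$
\mathcal R(f)-\mathcal R_{\rm sv}(f)=\sum_{i<k}\pi_i\,\mathbb E_{p_i}\big[\ell(f_i(x),+1)-\ell(f_{\max}(x),+1)\big]. \tag{8}
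$$

The two risks thus agree when $k=2$, and $\mathcal R\ge\mathcal R_{\rm sv}$ whenever $\ell(\cdot,+1)$ is nonincreasing. For $k\ge3$ they can differ. The next result shows that the remaining readings of [1, Thm. 2] are false.

**Proposition 2.** *For the sigmoid loss and any fixed $\delta\in(0,1)$, inequality (7) can fail with probability one after either of the following changes:*

*(a) $U$ is replaced by the complexity of a single coordinate class, even by $\max_{j<k}\Re_{n_k,p_u}(\mathcal G_j)$;*

*(b) the left side is replaced by $\mathcal R_{\rm sv}(\hat f)-\min_{f\in\mathcal F}\mathcal R_{\rm sv}(f)$.*

Both propositions are proved in Appendix II. Neither is used in the proof of Theorem 1.

**Remark 1.** A guarantee for $\mathcal R_{\rm sv}$ follows if the estimator is changed. In (1), replace $\mathcal L_i$ by $(\mathcal L_i-\mathcal L_k)/2$ for $i<k$ and drop the constant. This is the usual unbiased rewriting of $\mathcal R_{\rm sv}$. The new loss varies by at most $B$ over $\mathcal F$, and it is $2L_\ell$-Lipschitz in $(f_i,f_k,f_{\max})$ for the maximum norm. The same proof then gives (6) for $\mathcal R_{\rm sv}$ and the new empirical minimizer, with $\Re_{n_i,p_i}(\mathcal G_{\max})$ added inside the $i$th summand.

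## V. Conclusion

The CSMPU estimation error bound follows from one comparison of two hypotheses, repeated along the sample. The proof keeps the stated complexity constants and improves the confidence term. It uses only boundedness and Lipschitz continuity, so Lemma 2 also applies to other risk estimators that are weighted sums of such losses over independent datasets.

## Appendix I: Proof of the Estimation Error Bound

### A. Proof of Lemma 1

Let $W$ be the expectation on the right of (3), with the signs averaged first. If $\sup A=\infty$, then $W=\infty$ and we take $\xi=0$. Otherwise put
$$
m(x)=\sup_f\{\tfrac12A(f)-g(f,x)\},\qquad \xi(x)=m(x)-\mathbb Em(X).
$$
Since $m$ stays within $c$ of $\frac12\sup A$, the function $\xi$ has the required mean and range.

Fix $f,f',x$. Choose a coordinate $j$ and a sign $\epsilon$ with
$$
\epsilon\big(u_j(f,x)-u_j(f',x)\big)=\|u(f,x)-u(f',x)\|_\infty .
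$$
In the supremum below, select $f$ when $\sigma_j=\epsilon$ and $f'$ otherwise. The other signs average to zero, so (2) gives
$$
\begin{aligned}
\mathbb E_\sigma\sup_{h\in\mathcal F}\{A(h)+\langle\sigma,u(h,x)\rangle\}
&\ge\tfrac12A(f)+\tfrac12A(f')+\tfrac12\|u(f,x)-u(f',x)\|_\infty\\
&\ge\big[\tfrac12A(f)+g(f,x)\big]+\big[\tfrac12A(f')-g(f',x)\big].
\end{aligned}
$$
Take the supremum over $f'$ and then average over $x$. For every $f$ this yields
$$
W\ge\tfrac12A(f)+\mathbb Eg(f,X)+\mathbb Em(X).
$$
Adding $m(x)\ge\frac12A(f)-g(f,x)$ proves (3). ∎

### B. Proof of Lemma 2

Define
$$
V_t=\mathbb E\Big[\sup_f\Big\{\sum_{s\le t}D_s(f)+\sum_{s>t}Y_s(f)\Big\}\,\Big|\,X_1,\dots,X_t\Big].
$$
The suprema are nonnegative, as $f=f^*$ shows, so expectations may be taken in any order. The claim is that $V_N\le V_0+\sqrt{2v\log(1/\delta)}$ with probability at least $1-\delta$, where $v=\sum_tc_t^2$. We may assume $V_0<\infty$ and $v>0$.

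Fix $X_1,\dots,X_{t-1}$. The offset $A=\sum_{s<t}D_s+\sum_{s>t}Y_s$ does not involve $(X_t,\sigma_t)$. Apply Lemma 1 to it and average over $(X_s,\sigma_s)_{s>t}$ to get
$$
V_t\le V_{t-1}+Z_t . \tag{9}
$$
Here $Z_t$ is the average of the remainders $\xi(X_t)$. Given the past, it has mean zero and lies in an interval of length $2c_t$.

Still given the past, let $\psi(\lambda)=\log\mathbb Ee^{\lambda Z_t}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(\lambda)\le c_t^2$, because $\psi''(\lambda)$ is the variance of a reweighted law on the same interval. Hence $\psi(\lambda)\le\lambda^2c_t^2/2$. Iterating (9) gives, for $\lambda>0$,
$$
\mathbb Ee^{\lambda(V_N-V_0)}\le e^{\lambda^2v/2}.
$$
Markov's inequality with $\lambda=\tau/v$ yields $\Pr(V_N-V_0>\tau)\le e^{-\tau^2/(2v)}$. Take $\tau=\sqrt{2v\log(1/\delta)}$. ∎

### C. Proof of Theorem 1

List all training points as $X_1,\dots,X_N$. Put $w_i=2\pi_i/n_i$ and $S_if=(f_i,f_k)$ for $i<k$. Put $w_k=1/n_k$, and let $S_kf$ be $(f_{\max},f_k)$ or $(f_1,\dots,f_k)$ according to the choice in (5). For a point $X_t$ of dataset $i$, set
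$$
g_t(f,x)=w_i\big[\mathcal L_i(f(x))-\mathcal L_i(f^*(x))\big],\qquad
u_t(f,x)=4L_\ell w_i\big[S_if(x)-S_if^*(x)\big].
$$
Each of the two summands of $\mathcal L_i$ is $L_\ell$-Lipschitz in $S_if(x)$ for the maximum norm. So (2) holds, and Lemma 2 applies with $c_t=w_iB$.

Since $\hat{\mathcal R}(\hat f)\le\hat{\mathcal R}(f^*)$,
$$
\mathcal R(\hat f)-\mathcal R(f^*)\le\big[\mathcal R(\hat f)-\mathcal R(f^*)\big]-\big[\hat{\mathcal R}(\hat f)-\hat{\mathcal R}(f^*)\big]=\sum_tD_t(\hat f).
$$
In $\mathbb E\sup_f\sum_tY_t(f)$, the terms containing $f^*$ average to zero over the signs. Taking a separate supremum for each dataset and each coordinate of $S_if$ bounds the rest by the complexity terms of (6). Finally,
$$
\sum_tc_t^2=B^2\Big(\sum_{i<k}\frac{4\pi_i^2}{n_i}+\frac1{n_k}\Big),
$$
so (4) gives (6). Inequality (7) follows from $B\le2C_{\mathcal L}$, $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $2\sqrt2\le4$. ∎

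## Appendix II: Proofs for Section IV-B

### A. Proof of Proposition 1

Expanding $p_u$ in (1) gives
$$
\mathcal R-\mathcal R_{\rm sv}=\sum_{i<k}\pi_i\,\mathbb E_{p_i}[\mathcal L_i+\mathcal L_k-2C].
$$
The constant-sum identity, used at $f_k$ and at $f_{\max}$, turns the bracket into $\ell(f_i,+1)-\ell(f_{\max},+1)$. ∎

### B. Proof of Proposition 2

Let $\ell(z,y)=1/(1+e^{yz})$, so that $C=1$, $L_\ell=1/4$ and $C_{\mathcal L}\le2$. Give every dataset the same size $n$.

*(a)* Let $m=2n$, $k=m+1$ and $\mathcal X=\{1,\dots,m\}$. For $j\le m$, let $p_j$ be the point mass at $j$ and let $\pi_j=1/(4m)$. Let $p_k$ be uniform, so that $p_u$ is uniform too. The class $\mathcal F$ has one function $f^S$ for each $S\subseteq\mathcal X$, defined by
$$
f^S_j(x)=\mathbf 1[x=j\in S]\quad(j\le m),\qquad f_k^S=0.
$$
Put $\gamma=\frac12-\frac1{1+e}>0$, and let $N_j$ count the unlabeled points equal to $j$. Then
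$$
\mathcal R(f^S)-\mathcal R(f^\emptyset)=\frac{\gamma|S|}{2m},\qquad
\hat{\mathcal R}(f^S)-\hat{\mathcal R}(f^\emptyset)=\gamma\sum_{j\in S}\Big(\frac{N_j}n-\frac1{2m}\Big).
$$
The unique empirical minimizer has $S=\{j:N_j=0\}$, a set of size at least $m/2$. Its excess risk is therefore at least $\gamma/4$ for every sample.

Each $\mathcal G_j$ contains the zero function and at most one indicator function, so its complexity under any distribution is at most $n^{-1/2}$. Since $\sum_i\pi_i=1$, the modified right side of (7) is $O(n^{-1/2})$. It is below $\gamma/4$ for large $n$.

*(b)* Let $k=3$ and $\pi_1=\pi_2=\pi_3=1/3$, and let $\mathcal X$ be a single point. Then $\hat{\mathcal R}=\mathcal R$. For a score vector with $f_3=0$ and $f_1\le f_2$, write $\alpha_j=\ell(f_j,+1)$. Direct substitution gives
$$
\mathcal R_{\rm sv}=\frac{\alpha_1}3+\frac56,\qquad \mathcal R=\frac{2\alpha_1-\alpha_2}3+\frac56 .
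$$
Let $\mathcal F$ consist of the two such vectors with $(\alpha_1,\alpha_2)=(0.5,0.5)$ and $(0.4,0.1)$. The empirical minimizer is always the first, whose supervised risk exceeds that of the second by $1/30$. The class is fixed and finite, so the right side of (7) tends to zero as $n\to\infty$. ∎
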